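\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sinc}{\operatorname{sinc}}

\title{The value of the unselected observations\\ for estimating selected Gaussian means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
From $n$ independent Gaussian observations of unit variance we select the $K$ largest in absolute value and estimate their means. Conditional methods look only at the selected observations, whereas empirical Bayes methods look at all of them. We determine what the difference is worth. Regret is the mean squared error over the selected set, less that of the best symmetric rule that knows the means. For means bounded by $b\sqrt{\log n}$ with fixed $b\ge4$, for $2\le K\le n^{1-\varepsilon}$ and for large $n$, the minimax regret has exact order $\log n\,\log K/K$ when all observations are used. It has exact order $\log n\,\log^2K/K$ when only the selected observations and the selection threshold are used. We also find the exact order when the largest $M$ observations are used, for every $M$ between $K$ and $n$. The upper bounds are attained by an empirical Bayes estimator that works conditionally on selection. The conditional maximum likelihood estimator has worst case regret at least of order $\log n$ throughout this range of $K$.
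\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that we observe independent variables
\[
Y_i\sim N(\mu_i,1),\qquad i=1,\dots,n,
\]
and report only the $K$ that are largest in absolute value. These overstate their means, because favourable noise helped to select them. Write $|Y|_{(1)}\ge\dots\ge|Y|_{(n)}$ for the ordered absolute values, set $|Y|_{(n+1)}=0$, and let $i(k)$ be the index of rank $k$. \citet{RTT} judge corrections for this winner's curse by their squared error on the selected set, whose expectation is
\[
\MSE_K(\delta,\mu)=\frac1K\sum_{k=1}^KE_\mu\big(\delta_k-\mu_{i(k)}\big)^2 .
\]
Here $\delta_k$ is the estimate given to the observation of rank $k$.

Their simulations compare three kinds of rule. The first is their conditional maximum likelihood estimator, which uses the selected observations and the threshold. The second consists of empirical Bayes rules, fitted to the whole sample. The third is an oracle that knows $\mu$. They remark that theory for this criterion is scarce, and they regard empirical Bayes as unavailable when only part of the sample is at hand. This raises two questions. How close to the oracle can any estimator come on the selected set? And how much is lost by discarding the unselected observations?

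We take as benchmark
\[
\delta_k^*=E_\mu\big[\mu_{i(k)}\mid Y_{i(1)},\dots,Y_{i(n)}\big].
\]
This oracle knows the list of means, but not which observation belongs to which mean. At each rank it is the best \emph{symmetric} rule, that is, the best function of the ordered sample. The regret of a symmetric estimator is
\begin{equation}\label{eq:regret}
\Reg_K(\delta,\mu)=\MSE_K(\delta,\mu)-\MSE_K(\delta^*,\mu)=\frac1K\sum_{k=1}^KE_\mu(\delta_k-\delta_k^*)^2 .
\end{equation}
Say that an estimator has \emph{depth} $M$ if it is a function of $Y_{i(1)},\dots,Y_{i(M)}$ and $|Y|_{(M+1)}$. Depth $K$ allows the winners and the threshold, and depth $n$ allows the whole sample. With $B=b\sqrt{\log n}$, put
\[
R(n,K,M)=\inf_{\delta\text{ of depth }M}\ \sup_{\mu\in[-B,B]^n}\Reg_K(\delta,\mu).
\]
The scale $\sqrt{\log n}$ is that of the largest noise term. No sparsity is assumed.

We find $R(n,K,M)$ up to constant factors for fixed $b\ge4$, large $n$, $K\le n^{1-\varepsilon}$ and all $M\ge K$. Three cases, written for $K\ge2$, are
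\[
\begin{array}{lc}
\text{observations used}&\text{order of the minimax regret}\\ \hline
\text{the $K$ winners}&\log n\,(\log K)^2/K\\
\text{the largest $2K$}&\log n\,(\log K)^{3/2}/K\\
\text{all $n$}&\log n\,(\log K)/K
\end{array}
\]
So, in the worst case, the $n-K$ losers are together worth a factor $\log K$. The winners alone are enough to approach the oracle, once there are slightly more than $\log n$ of them.

Section~\ref{sec:previous} reviews earlier work. Section~\ref{sec:method} constructs the estimator. Section~\ref{sec:risk} states the results and the lemmas behind them, and Section~\ref{sec:discussion} discusses their limits. The proofs are in the appendices.

\section{Previous work}\label{sec:previous}

\subsection{Conditioning on selection}

Building on \citet{Lee}, \citet{RTT} show that observations selected by rank, or by the procedure of \citet{BH}, conditionally have truncated Gaussian laws. They estimate each mean separately from its truncated likelihood. We start from the same conditional law, but pool the selected observations. Much of the later work on winners concerns confidence intervals; see \citet{AKM} and \citet{SB}. \citet{GS} study the cost of conditioning for tests and intervals.

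\subsection{Empirical Bayes and regret}

\citet{Hwang} and \citet{Efron} advocate empirical Bayes as a correction for selection. The regret theory has mostly concerned the error summed over all $n$ coordinates. When the means have a subgaussian distribution, \citet{JZ} bound this total regret by $O(\log^5n)$, and \citet{PW} prove a lower bound of order $\log^2n$. For independent draws from such a prior, \citet{CW} obtain $O(\log^3n\,(\log\log n)^2)$, and they find the exact order for compactly supported priors. Dividing a total regret by $K$ does not give the dependence on $K$ found here, and these upper bounds use the whole sample.

Empirical Bayes from truncated samples is studied by \citet{Chen25} and \citet{GR26}, with other goals. Our estimator is a ratio of estimates of a density derivative and a density, as in \citet{BG}. Its kernels minimize a variance subject to a bound on worst case bias. This idea is due to \citet{Donoho}, and \citet{IW} use it in empirical Bayes with a pilot estimate of the variance.

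\subsection{Oracles}

The oracle in the simulations of \citet{RTT} is that of \citet{SS}, which subtracts the true bias of each rank. It is symmetric, so $\delta^*$ is at least as accurate. The same holds for Tweedie's rule under any prior. \citet{Weinstein} discusses best symmetric rules for general losses. Their distance from Tweedie's rule is bounded by \citet{GR09} and \citet{LH}. For means of size $\sqrt{\log n}$, the latter paper gives a total gap of $O(\log^2n)$. We need a gap of $O(\log n)$ for truncated samples, and prove it with the ``blanket'' decomposition that \citet{Balle} introduced in differential privacy.

\section{Empirical Bayes after conditioning on the selected set}\label{sec:method}

\subsection{The truncated sample}\label{sec:trunc}

Retain the $M$ largest observations and put $\tau=|Y|_{(M+1)}$. Let $\mathcal F$ record the retained indices, their signs $z_i$, and the values of all other observations. Given the latter, the selection event is $\{z_iY_i>\tau\text{ for all retained }i\}$. Hence, given $\mathcal F$, the retained $z_iY_i$ are independent $N(z_i\mu_i,1)$ variables truncated to $(\tau,\infty)$. Set
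\[
A=(2b+4)\sqrt{\log n},\qquad m=\log(eM),\qquad X_i=A(z_iY_i-\tau),\qquad a_i=\frac{\tau-z_i\mu_i}{A}.
\]
If $\tau\le(b+4)\sqrt{\log n}$, then $|a_i|\le1$. We treat the two signs separately. Each sign gives an instance of the following model:
\begin{equation}\label{eq:model}
\begin{gathered}
X_i\sim p_i=p_{a_i}\ \text{ independently for } i=1,\dots,N,\qquad p_a(x)\propto e^{-ax-x^2/2A^2}\quad(x\ge0),\\
|a_i|\le1,\qquad \log(eN)\le m\le A^2 .
\end{gathered}
\end{equation}
Write $\lambda=\sum_ip_i$ and $s=\lambda'/\lambda$. Tweedie's formula takes the form
\[
\bar a(x):=\frac{\sum_ia_ip_i(x)}{\lambda(x)}=-s(x)-\frac{x}{A^2}.
\]

\subsection{Estimating the signal sizes}\label{sec:estimator}

To estimate $a_i$, we estimate $s$ at $x=X_i$ from the other observations. For $0\le x\le A^2$, define a resolution and a window by
\[
\omega=\omega(x)=\Big(\frac{m}{x+1/m}\Big)^{1/2},\qquad I_x=\big[(\sqrt x-\sqrt m)_+^2,\ (\sqrt x+\sqrt m)^2\big].
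\]
Divide $I_x$ into equal cells, of length between $1/\omega$ and $2/\omega$.
\begin{enumerate}
\item Toss independent fair coins $\xi_j\in\{0,1\}$ for $j\ne i$. Let $N_l$ count the $X_j$ in cell $l$ that have $\xi_j=0$. For $x'$ in that cell, put
\[
w(x')=\omega\,(1+N_l)\log(e+\omega|x'-x|).
\]
\item For $r=0,1$, let $\hat k_r$ minimize $\int k^2w$ over the functions $k\in L^2(I_x)$ that satisfy
\begin{equation}\label{eq:bias}
\sup_{|a|\le1}\Big|\int kp_a-p_a^{(r)}(x)\Big|\le\frac{\omega^{r+1}}{N}.
\end{equation}
These form a closed convex set, nonempty by Lemma~\ref{lem:kernel}, so the minimizer exists and is unique. Extend it by zero, and put $\hat\lambda_r=2\sum_{j\ne i}\xi_j\hat k_r(X_j)$.
\item Let $\hat s_i(x)$ be $\hat\lambda_1/\hat\lambda_0$ clipped to $[-C_1\omega,C_1\omega]$, or zero if $\hat\lambda_0\le0$. Here $C_1$ is the absolute constant defined after \eqref{eq:score}. Average over the coins, and put $\hat a_i=-E_\xi\hat s_i(X_i)-X_i/A^2$.
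\end{enumerate}
The estimate of $\mu_i$ is $z_i(\tau-A\hat a_i)$, clipped to $[-B,B]$. If $X_i>A^2$ or $\tau>(b+4)\sqrt{\log n}$, we report zero. This estimator has depth $M$.

\section{The minimax regret on the selected set}\label{sec:risk}

Put
\[
\ell=\log(eK),\qquad D=\min\Big\{\ell,\ \frac1\ell+\log\frac MK\Big\}.
\]

\begin{theorem}\label{thm:main}
Fix $b\ge4$ and $\varepsilon\in(0,1)$. There are positive constants $c,C,n_0$, depending only on $b$ and $\varepsilon$, such that for $n\ge n_0$, $1\le K\le n^{1-\varepsilon}$ and $K\le M\le n$,
\[
c\,\frac{\log n}{K}\,\frac{\ell^{3/2}}{\sqrt D}\ \le\ R(n,K,M)\ \le\ C\,\frac{\log n}{K}\,\frac{\ell^{3/2}}{\sqrt D}.
\]
The upper bound is attained by the estimator of Section~\ref{sec:method}, applied to the largest $\min\{M,K^2\}$ observations. It holds for every $b>0$, $n\ge2$ and $K\le M\le n$, with $C$ depending only on $b$.
\end{theorem}

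Thus the first $K/\log K$ losers do not improve the order. For large $K$, the order of the full sample is reached exactly when $\log(M/K)$ is at least a constant multiple of $\log K$.

\begin{corollary}\label{cor:main}
Fix $b\ge4$ and $\varepsilon\in(0,1)$, and let $n\to\infty$ with $K\le n^{1-\varepsilon}$.
\begin{enumerate}
\item[(a)] $R(n,K,K)/R(n,K,n)$ has exact order $\log(eK)$.
\item[(b)] $R(n,K,n)\to0$ if and only if $K/(\log n\,\log\log n)\to\infty$.
\item[(c)] $R(n,K,K)\to0$ if and only if $K/(\log n\,(\log\log n)^2)\to\infty$.
\item[(d)] One estimator, not depending on $K$, attains the order of $R(n,K,n)$ for all $K\le n^{1-\varepsilon}$.
\end{enumerate}
\end{corollary}

The next result covers the other selection rule of \citet{RTT}, and their estimator.

\begin{proposition}\label{prop:other}
(a) Let $b>0$ and $n\ge2$. Suppose that the two-sided Benjamini--Hochberg procedure at level $q\in(0,1)$ selects $\hat K$ observations. Apply the estimator of Section~\ref{sec:method} to these alone, with $\tau=\Phi^{-1}(1-q\hat K/2n)$. Then, for all $\mu\in[-B,B]^n$,
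\[
E_\mu\sum_{k\le\hat K}\big\{(\delta_k-\mu_{i(k)})^2-(\delta_k^*-\mu_{i(k)})^2\big\}\le C_b\log n\ E_\mu\log^2(e+\hat K).
\]
(b) For $K\le n^{1-\varepsilon}$ and large $n$, the conditional maximum likelihood estimator of \citet{RTT} has regret at least $c_\varepsilon\log n$ at $\mu=0$.
\end{proposition}

The upper bounds rest on three lemmas about model \eqref{eq:model}, in which all constants are absolute. The first says that good kernels exist, whatever the shape of $\lambda$.

\begin{lemma}\label{lem:kernel}
There is a function $\Gamma\ge1$ on $[0,A^2]$, depending on $\lambda$, with the following properties. For each $x\in[0,A^2]$ and $r\in\{0,1\}$, some $k_r\in L^2(I_x)$ satisfies \eqref{eq:bias} and, with $\omega=\omega(x)$,
\begin{equation}\label{eq:kernel}
\int k_r(x')^2\,\{\lambda(x')+\omega\}\log(e+\omega|x'-x|)\,dx'\le C\,\Gamma(x)\,\omega^{2r+1}\{\lambda(x)+\omega\}.
\end{equation}
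Moreover, for $0\le d\le A^2$,
\begin{equation}\label{eq:integral}
\int_d^{A^2}\Gamma(x)\,\omega(x)^3\,dx\le\frac{Cm^{3/2}}{\sqrt{d+1/m}}.
\end{equation}
\end{lemma}

The second says that the kernels chosen from the data do as well.

\begin{lemma}\label{lem:score}
For $0\le d\le A^2$,
\[
E\sum_{i=1}^N\one\{d\le X_i\le A^2\}\,\big(\hat a_i-\bar a(X_i)\big)^2\le\frac{Cm^{3/2}}{\sqrt{d+1/m}}.
\]
\end{lemma}

The third compares Tweedie's rule with the oracle. For each rank, take the conditional mean, given the order statistics, of the parameter at that rank. Let $a_i^*$ be this mean at the rank of $X_i$.

\begin{lemma}\label{lem:oracle}
$E\sum_{i=1}^N\one\{X_i\le A^2\}\,\big(a_i^*-\bar a(X_i)\big)^2\le C$.
\end{lemma}

The form of the theorem can be read from \eqref{eq:integral}. Each cell of length $1/\omega$ costs about $\omega^2$, and the cells shrink near the edge of the observed range. Extra observations help by moving that edge away from the winners, to a distance at least of order $\log(M/K)$. Returning to the scale of $\mu$ multiplies the cost by $A^2\asymp\log n$. The lower bound shows that these costs cannot be avoided.

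\section{Discussion}\label{sec:discussion}

Within the range of Theorem~\ref{thm:main}, discarding the unselected observations costs a factor of order $\log K$ in worst case regret. Estimating each selected mean from its own conditional likelihood costs a further factor of order at least $K/\log^2K$. For large $K$, most of the distance to the oracle can therefore be recovered without leaving the conditional framework.

These are worst case statements, and at a particular $\mu$ the losers may be worth more. The lower bound does not cover small $b$, or $K$ of the same order as $n$. Our estimator was designed for the proof, and we have not studied its numerical performance. We do not know whether nonparametric maximum likelihood on the truncated sample attains the same rates.

\appendix

\section{Proof of Lemma~\ref{lem:kernel}}\label{app:kernel}

In Appendices \ref{app:kernel}--\ref{app:oracle}, the symbols $\lesssim$ and $\asymp$ hide absolute constants. Put $\rho=\sqrt m$, so that $1\le\rho\le A$, and write $\bar\Phi=1-\Phi$.

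\subsection{Bounds on the densities}

Let $|a|\le1$ and $0\le x\le4A^2$. Put $\alpha=aA$, $v=\alpha+x/A$ and $q=(v^2-\alpha_+^2)/2\ge0$. Then $|p_a'/p_a|=|v|/A\le5$, and the usual bound on Mills' ratio gives
\[
p_a(x)=\frac{\phi(v)}{A\bar\Phi(\alpha)}\lesssim\frac{1+|v|}{A}\,e^{-q}.
\]
We claim that $(1+v^2)/A^2\lesssim(1+q)/(1+x)$. Indeed, $1+x\le5A^2$. If $\alpha\le0$, then $v^2=2q$. If $\alpha>0$, then $q\ge xv/2A$, so $(v/A)^2\le\min\{25,10q/x\}$. It follows that
\[
p_a\lesssim(1+x)^{-1/2}e^{-q/2},\qquad (p_a'/p_a)^2\lesssim\frac{1+q}{1+x}.
\]
In particular,
\begin{equation}\label{eq:single}
p_a\lesssim(1+x)^{-1/2}\le\omega,\qquad (p_a')^2\lesssim\omega^3p_a .
\end{equation}
Apply Cauchy--Schwarz, and separate the components with $q\le4m$ from the rest. Since $N\le e^m$, we get
\begin{equation}\label{eq:score}
\lambda s^2\le\sum_i\frac{(p_i')^2}{p_i}\lesssim\frac{m}{1+x}\big\{\lambda+(1+x)^{-1/2}\big\}\le\omega^2(\lambda+\omega).
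\end{equation}
So there is an absolute $C_1$ such that $|s(x)|\le C_1\omega(x)$ whenever $\lambda(x)\ge\omega(x)$.

The substitution $x=\zeta^2$ removes the boundary at zero. Put $P(z)=p_a(z^2)$, an even entire function. Let $0\le\zeta\le A$, and let $u,u'$ be real with $|u-\zeta|\le\rho$ and $|u'|\le\rho$. Because $|p_a'/p_a|\le5$ on $[-A^2,4A^2]$,
\begin{equation}\label{eq:complex}
|P(u+\mathrm iu')|=p_a(u^2-u'^2)\,e^{2u^2u'^2/A^2}\le e^{13m}p_a(u^2)\lesssim\frac{e^{14m}}{1+\zeta}.
\end{equation}

\subsection{The function $\Gamma$}

Split $[0,A]$ into the block $[0,1/\rho]$ and the blocks $(R,2R]\cap[0,A]$ with $R=2^j/\rho$, $j\ge0$. For the first block take $R=1/\rho$. Fix a block $J$, let $J'$ be its open $\rho$-neighbourhood, and put
\[
f=\omega(R^2),\qquad \Psi(u)=\log\max\{\lambda(u^2),f\}\quad(u\in J').
\]
For $\zeta\in J$ we have $f\asymp\omega(\zeta^2)$. If $R\le2\rho$, then $f\gtrsim1$. Otherwise $u\asymp R$ on $J'$ and $f\asymp\rho/R$. In both cases
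\[
f\gtrsim\min\{1,\rho/|u|\}\gtrsim(1+u^2)^{-1/2}\qquad(u\in J').
\]
By \eqref{eq:score} and $|s|\le5$, we therefore have $|s(u^2)|\lesssim\min\{1,\rho/|u|\}\lesssim f$ wherever $\lambda(u^2)\ge f$. This has two consequences. First, for $\sqrt x\in J$ and $\omega=\omega(x)$,
\begin{equation}\label{eq:cell}
\lambda+\omega\text{ varies by at most an absolute factor on each cell of }I_x .
\end{equation}
Second, $|\Psi'(u)|\lesssim\min\{|u|,\rho\}$.

The function $\log\lambda(x)+x^2/2A^2$ is convex. Hence the second derivative of $\log\lambda(u^2)$, which is $2s+4u^2s'$, is at least $-26$. Taking a maximum with a constant preserves this bound, so $\nu=\Psi''+26\,du$ is a nonnegative measure on $J'$. For an interval $I\subset J'$, the bound on $\Psi'$ gives
\begin{equation}\label{eq:mass}
\nu(I)\lesssim\sup_{u\in I}|u|,\qquad\text{and}\qquad\nu(I)\lesssim\rho\ \text{ if }|I|\le2\rho .
\end{equation}
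For $\zeta\in J$ and integers $0\le j\le\log_2m$, define
\[
h_j=2^{-j}\rho,\qquad \nu_j=\nu\big((\zeta-h_j,\zeta+h_j)\big),\qquad \Omega=\rho+\sum_j\nu_j,\qquad \Gamma(\zeta^2)=(\Omega/\rho)^3 .
\]
Always $\nu_j\lesssim\rho$, so $\Omega\lesssim\rho\log(2m)$.

On the first block $\zeta\le h_j$. There \eqref{eq:mass} gives $\nu_j\lesssim h_j$, and so $\Omega\lesssim\rho$.

On the other blocks $\int_J\nu_j\,d\zeta\lesssim Rh_j$. If $h_j\ge R$, this holds because $\nu_j\lesssim h_j$. If $h_j<R$, Fubini's theorem bounds the integral by $2h_j\nu((0,3R)\cap J')\lesssim Rh_j$. Hence $\int_J\nu_j^3\,d\zeta\lesssim R\rho^32^{-j}$, and Minkowski's inequality gives $\int_J\Omega^3\,d\zeta\lesssim R\rho^3$.

On every block $\omega\asymp\rho/R$ and $dx\le4R\,d\zeta$. Each block thus contributes $O(\rho^3/R)$ to $\int\Gamma\omega^3\,dx$. Only blocks with $R\ge\max\{\sqrt d/2,1/\rho\}$ enter \eqref{eq:integral}, and summing over them proves it.

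\subsection{A multiplier}

Fix $\zeta\in J$, and let $\beta=O(\rho)$ be the right derivative of $\Psi$ at $\zeta$. Following the product construction of \citet{Ingham}, put
\[
Q(v)=e^{-\beta v/2-\Lambda v^2}\prod_j\sinc(2ev/h_j)^{\lfloor h_j\nu_j\rfloor},\qquad\kappa=2e\Omega+2\Lambda\rho .
\]
Here $\sinc z=\sin z/z$, and $\Lambda\ge1$ is an absolute constant chosen below.

For real $v$ with $h_j/2<|v|\le h_j$, we have $\Psi(\zeta+v)-\Psi(\zeta)\le\beta v+h_j\nu_j$, while the $j$th factor of the product has modulus at most $e^{1-h_j\nu_j}$. For $|v|\le1/\rho$, both $\beta v$ and $\Psi(\zeta+v)-\Psi(\zeta)$ are bounded. Therefore
\begin{equation}\label{eq:Qreal}
Q(v)^2\lesssim e^{\Psi(\zeta)-\Psi(\zeta+v)}\qquad(-\rho<v<\rho).
\end{equation}
For complex $v=v_1+\mathrm iv_2$, the inequality $|\sinc z|\le e^{|\operatorname{Im}z|}$ gives
\[
|Q(v)|\le\exp\{C\rho|v_1|-\Lambda(v_1^2-v_2^2)+2e\Omega|v_2|\}.
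\]
So $|Q|\lesssim1$ on the disc $|v|\le1/\kappa$, and $|Q^{(r)}(0)|\lesssim\kappa^r$ for $r\le2$. On the boundary of the square $|v_1|,|v_2|\le\rho$,
\begin{equation}\label{eq:Qsquare}
|Q(v)|e^{-\kappa|v_2|}\le\exp\{Cm-\Lambda v_1^2-\Lambda\rho|v_2|\}\le e^{(C-\Lambda)m}.
\end{equation}
None of these constants depends on $\Lambda$.

\subsection{The kernels}

Put $G(v)=P(\zeta+v)Q(v)$. For complex $z$ with $|z|\le1/\kappa$, consider
\[
\widetilde G(z)=\int_{-\rho}^\rho G(v)\,\frac{\sin\kappa(v-z)}{\pi(v-z)}\,\{1-\cos2\kappa(\zeta+v)\}\,dv .
\]
The last factor makes the kernel vanish where $\zeta+v=0$, which will keep its variance finite. The integrand is entire in $v$ and equals $G(v)\{E_+(v)+E_-(v)\}/(v-z)$, where
\[
E_\pm(v)=\frac1{2\pi\mathrm i}\Big\{\pm e^{\pm\mathrm i\kappa(v-z)}-\mathrm i\,e^{\pm2\mathrm i\kappa(\zeta+v)}\sin\kappa(v-z)\Big\}.
\]
We have $E_+(z)=1/(2\pi\mathrm i)$, and $|E_\pm(v)|\lesssim e^{-\kappa|v_2|}$ when $\pm v_2\ge0$. Move the path to the lower half of the boundary of the square. Then move the $E_+$ term to the upper half, which picks up $G(z)$ from the pole at $z$. On both paths $|v-z|\ge\rho/2$. By \eqref{eq:complex} and \eqref{eq:Qsquare},
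\[
|\widetilde G(z)-G(z)|\lesssim\frac{e^{(C-\Lambda)m}}{1+\zeta}.
\]
By Cauchy's estimates, the same bound holds for the $r$th derivatives at $z=0$, with an extra factor $\kappa^r$.

Since $Q(0)=1$, for $r\le2$ the derivative $P^{(r)}(\zeta)$ is a linear combination of the $G^{(j)}(0)$, $j\le r$, with coefficients $O(\kappa^{r-j})$ that depend only on $Q$. Replacing $G$ by $\widetilde G$ in this combination gives an integral $\int g_{\zeta,r}(u)P(u)\,du$. The kernel $g_{\zeta,r}$ is real, is supported on $|u-\zeta|\le\rho$, and is the same for all $a$. Because $\kappa\lesssim\Lambda\rho\log(2m)$, we can fix $\Lambda$ so large that
\begin{equation}\label{eq:gbias}
\Big|\int g_{\zeta,r}P-P^{(r)}(\zeta)\Big|\le\frac{e^{-m}}{1+\zeta}\qquad(|a|\le1,\ r\le2).
\end{equation}
Now $\kappa\asymp\Omega$, and differentiation under the integral gives
\[
|g_{\zeta,r}(u)|\lesssim\Omega^{r+1}\,|Q(u-\zeta)|\,\frac{\min\{1,\Omega^2u^2\}}{1+\Omega|u-\zeta|}.
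\]
Use \eqref{eq:Qreal} and substitute $y=\Omega u$, $y_0=\Omega\zeta$. This yields
\begin{equation}\label{eq:gvar}
\begin{split}
\int\frac{g_{\zeta,r}(u)^2}{|u|}\,e^{\Psi(u)}\log(e+\rho|u-\zeta|)\,du
&\lesssim\Omega^{2r+2}e^{\Psi(\zeta)}\int\frac{\log(e+|y-y_0|)\,dy}{(1+|y|)(1+|y-y_0|)^2}\\
&\lesssim\frac{\Omega^{2r+2}\,e^{\Psi(\zeta)}}{1+\Omega\zeta}.
\end{split}
\end{equation}

It remains to return to $x=\zeta^2$. To a kernel $g$, associate $k(x')=\{g(\sqrt{x'})+g(-\sqrt{x'})\}/(2\sqrt{x'})$. Then $\int kp_a=\int gP$, and for any weight $W\ge0$,
\[
\int k^2W\le\int\frac{g(u)^2}{|u|}\,W(u^2)\,du .
\]
For the weight in \eqref{eq:kernel}, we have $\lambda(u^2)+\omega\asymp e^{\Psi(u)}$ and $\omega|u^2-\zeta^2|\le(1+\rho|u-\zeta|)^2$. So \eqref{eq:gvar} applies.

If $\zeta>1/\rho$, take $k_0$ from $g_{\zeta,0}$ and $k_1$ from $g_{\zeta,1}/2\zeta$, since $p_a'(x)=P'(\zeta)/2\zeta$. The left side of \eqref{eq:kernel} is then $O((\Omega/\zeta)^{2r+1}e^{\Psi(\zeta)})$. This suffices, because $\omega\asymp\rho/\zeta$.

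If $\zeta\le1/\rho$, take $k_0$ from $g_{\zeta,0}$ and $k_1$ from $\frac12\int_0^1g_{t\zeta,2}\,dt$, since $p_a'(x)=\frac12\int_0^1P''(t\zeta)\,dt$. On this block $\Omega\asymp\rho$, $\omega\asymp\rho^2$, and $\Psi$ varies by $O(1)$. Jensen's inequality and \eqref{eq:gvar} give \eqref{eq:kernel}.

In both cases $k_r$ is supported on $I_x$. Finally, \eqref{eq:bias} follows from \eqref{eq:gbias}, because $e^{-m}\le1/N$, $\omega\ge1/(1+\zeta)$ and $2\omega^2\ge\min\{1,\zeta^{-2}\}\rho^2$, with $2\omega^2\ge\zeta^{-2}$ when $\zeta>1/\rho$. \qed

\section{Proof of Lemma~\ref{lem:score}}

Fix $i$ and $x$. Number the cells by consecutive integers $l$, so that cell $0$ contains $x$, and let $e_l$ be the integral of $\lambda$ over cell $l$. By \eqref{eq:cell}, $\lambda+\omega\asymp\omega(1+e_l)$ on that cell. Hence
\[
V:=\sup_{I_x}\frac\lambda w\lesssim\max_l\frac{1+e_l}{(1+N_l)\log(e+|l|)}.
\]
The count $N_l$ is a sum of independent indicators, with mean between $(e_l-1)/2$ and $e_l/2$. For $y\ge8$, the event $1+e_l>y(1+N_l)$ requires $e_l>y-1$ and $N_l\le EN_l/2$. By Chernoff's bound its probability is at most $e^{-(y-2)/16}$. A union bound over $l$ gives $EV^2\lesssim1$. By Cauchy--Schwarz,
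\begin{equation}\label{eq:pilot}
E[Vw(x')]\lesssim\{\lambda(x')+\omega\}\log(e+\omega|x'-x|).
\end{equation}

Condition on the coins and on the observations with $\xi_j=0$. Then $\hat k_r$ is fixed. With $k_r$ from Lemma~\ref{lem:kernel}, the conditional variance of $\hat\lambda_r$ is at most
\[
4\int\hat k_r^2\lambda\le4V\int\hat k_r^2w\le4V\int k_r^2w .
\]
Its expectation is controlled by \eqref{eq:pilot} and \eqref{eq:kernel}. By \eqref{eq:bias}, the conditional mean is within $2\omega^{r+1}$ of $2\sum_{j\ne i}\xi_jp_j^{(r)}(x)$. By \eqref{eq:single}, this last sum has mean $\lambda^{(r)}(x)+O(\omega^{r+1})$ and variance $O(\omega^{2r+1}\lambda(x))$. Altogether,
\begin{equation}\label{eq:lambdahat}
E\big(\hat\lambda_r-\lambda^{(r)}(x)\big)^2\lesssim\Gamma(x)\,\omega^{2r+1}\{\lambda(x)+\omega\}.
\end{equation}

Suppose that $\lambda(x)\ge\omega$, so that $|s(x)|\le C_1\omega$. Considering the cases $\hat\lambda_0\ge\lambda/2$ and $\hat\lambda_0<\lambda/2$ in turn, we find
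\[
|\hat s_i-s|\lesssim\frac{|\hat\lambda_1-\lambda'|+\omega|\hat\lambda_0-\lambda|}{\lambda}.
\]
By \eqref{eq:lambdahat}, $\lambda\,E(\hat s_i-s)^2\lesssim\Gamma\omega^3$. If instead $\lambda(x)<\omega$, the same bound follows from $|\hat s_i|\le C_1\omega$ and \eqref{eq:score}.

The function $\hat s_i$ is independent of $X_i$. By Jensen's inequality for the average over the coins, the expectation in the lemma is at most
\[
\int_d^{A^2}\sum_ip_i(x)\,E\big(\hat s_i(x)-s(x)\big)^2dx\lesssim\int_d^{A^2}\Gamma\omega^3\,dx .
\]
Now apply \eqref{eq:integral}. \qed

\section{Proof of Lemma~\ref{lem:oracle}}\label{app:oracle}

Choose an index $I$ uniformly at random, and condition on $X_I=x\le A^2$. Then $P(I=j)=p_j(x)/\lambda(x)$, and $a_I^*$ is the conditional mean of $a_I$ given the unordered set $\mathcal X$ of the other observations. Put
\[
\pi_j=e^{-3}p_j(x),\qquad\Pi=\sum_j\pi_j,\qquad g_j=a_j-\bar a(x),\qquad v(x)=\frac1\Pi\sum_j\pi_jg_j^2 .
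\]
On $[x,x+1]$ we have $|p_j'/p_j|\le3$, so $p_j\ge\pi_j$ there. For $j\ne I$, we may therefore generate $X_j$ as follows. With probability $\pi_j$ it is uniform on $[x,x+1]$, and otherwise it comes from a residual law that depends on $j$. Let $\mathcal T$ consist of $I$ and the indices that used the uniform law.

Given $\mathcal T$, the law of $\mathcal X$ does not depend on $I$. It consists of $|\mathcal T|-1$ uniform points and one residual point for each $j\notin\mathcal T$. Let $\mathcal B$ be a random set that contains each $j$ independently with probability $\pi_j$. For every set $S$ and every $j\in S$,
\[
P(I=j,\ \mathcal T=S)=P(\mathcal B=S)/\Pi .
\]
So $I$ is uniform on $\mathcal T$, given $\mathcal T$. By Jensen's inequality, with $0/0=0$,
\[
E\big(a_I^*-\bar a(x)\big)^2\le E\big(E[g_I\mid\mathcal T]\big)^2=\frac1\Pi\,E\,\frac{\big(\sum_{j\in\mathcal B}g_j\big)^2}{|\mathcal B|}.
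\]
Since $\sum_j\pi_jg_j=0$, the event $|\mathcal B|\ge\Pi/4$ contributes at most $4v(x)$ to the last expectation. By Cauchy--Schwarz and Chernoff's bound, its complement contributes at most
\[
\sum_j\pi_jg_j^2\,P\big(|\mathcal B|<\Pi/4\mid j\in\mathcal B\big)\le\Pi\,v(x)\,e^{-\Pi/4}\lesssim v(x).
\]
Hence $\lambda(x)\,E[(a_I^*-\bar a(x))^2\mid X_I=x]\lesssim v(x)$. The density of $X_I$ is $\lambda/N$, so the expectation in the lemma is $O(\int v)$. Finally $v=-\bar a'$ and $|\bar a|\le1$, so $\int v\le2$. \qed

\section{Proof of Theorem~\ref{thm:main}}

\subsection{The upper bound}\label{app:upper}

Constants now depend on $b$. Replacing $M$ by $\min\{M,K^2\}$ changes $D$ by at most an absolute factor. So assume $M\le K^2$, which gives $m\asymp\ell$.

Let $\delta_k^{\mathcal F}$ be the conditional mean of $\mu_{i(k)}$ given the ordered sample and $\mathcal F$. Its risk is at most that of $\delta_k^*$, so
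\[
K\,\Reg_K(\delta,\mu)\le\sum_{k\le K}E(\delta_k-\delta_k^{\mathcal F})^2 .
\]
The two sign groups are independent given $\mathcal F$. Hence $\delta_k^{\mathcal F}=z_i(\tau-Aa_i^*)$ for $i=i(k)$. This value lies in $[-B,B]$, so clipping can only bring our estimate closer to it, and each squared difference is at most $4B^2$.

The event $\max_i|Y_i|>(b+4)\sqrt{\log n}$ has probability at most $2n^{-7}$ and contributes $O(\log n)$. Outside it, $\tau\le(b+4)\sqrt{\log n}$ and all $X_i\le A^2$.

Put $D_0=\log(M/K)$. Take $d=0$ if $D_0<1/\ell$, and $d=D_0/6$ otherwise. We check that in the second case the winners rarely have $X_i<d$. The hazard of $p_a$ on $[0,A^2]$ is at most $3$, since $\phi(v)/\bar\Phi(v)\le1+|v|$. Given $\mathcal F$ with $\tau\le(b+4)\sqrt{\log n}$, the number of retained observations with $X_i\ge d$ therefore dominates a binomial variable of mean $Me^{-3d}=Ke^{D_0/2}$. It is less than $K$ with probability at most $e^{-KD_0^2/8}\le e^{-K/8\ell^2}$. That event contributes at most $4B^2Ke^{-K/8\ell^2}=O(\log n)$.

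On the remaining event every winner has $d\le X_i\le A^2$. Apply Lemmas~\ref{lem:score} and~\ref{lem:oracle} to each sign group, conditionally on $\mathcal F$. We obtain
\[
K\,\Reg_K(\delta,\mu)\lesssim\log n+A^2\Big(1+\frac{m^{3/2}}{\sqrt{d+1/m}}\Big)\lesssim\log n\,\frac{\ell^{3/2}}{\sqrt D}.
\]

\subsection{A polynomial for the lower bound}

From here on, the symbols $m$, $d$, $x$ and $\lambda$ are defined afresh.

\begin{lemma}\label{lem:poly}
There is an absolute constant $C_0\ge1$ with the following property. Let $m\ge2$ be even, $1/m\le d\le m$ and $x_0\in[d,2d]$. Then some function $T(x)=\sum_{j=1}^mt_je^{-jx/m}$ satisfies, with absolute constants,
\[
T(x_0)=0,\qquad T'(x_0)^2\gtrsim(m/d)^{3/2},\qquad\int_0^\infty T^2\lesssim1,\qquad\sum_j|t_j|\le e^{C_0m}.
\]
\end{lemma}

\begin{proof}
For $x\ge0$ write $u=e^{-x/m}=\cos^2\vartheta$ with $0\le\vartheta<\pi/2$, and let $u_0,\vartheta_0$ correspond to $x_0$. Then $\vartheta_0\asymp\sqrt{d/m}\ge1/m$ and $\vartheta_0\le\arccos(1/e)$. With $k=m/2$, put
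\[
F(y)=\Big(\frac{\sin ky}{k\sin y}\Big)^4,\qquad T=m\,\vartheta_0^{-3/2}\,u\,(u-u_0)\,\{F(\vartheta-\vartheta_0)+F(\vartheta+\vartheta_0)\}.
\]
The expression in braces is a polynomial in $\cos2\vartheta=2u-1$ of degree at most $m-2$. So $T$ has the stated form. That expression is at least $1$ at $\vartheta_0$, whence $|T'(x_0)|\ge e^{-4}\vartheta_0^{-3/2}$.

Let $L=1+m|\vartheta-\vartheta_0|$. The expression in braces is $O(L^{-4})$. Also $\vartheta+\vartheta_0\lesssim\vartheta_0L$ and $|u-u_0|\le|\vartheta-\vartheta_0|(\vartheta+\vartheta_0)$. Thus $|T|\lesssim\vartheta_0^{-1/2}uL^{-2}$. Since $dx=2m\tan\vartheta\,d\vartheta$ and $u^2\tan\vartheta\le\vartheta$,
\[
\int_0^\infty T^2\,dx\lesssim m\int L^{-3}\,d\vartheta\lesssim1 .
\]
Finally, $|T|\lesssim\sqrt m$ for $0\le u\le1$. By Bernstein's growth inequality, a polynomial of degree $m$ that is bounded by $1$ on $[0,1]$ is bounded by $(3+\sqrt8)^m$ on the unit disc. Cauchy's estimates then bound the coefficients.
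\end{proof}

\subsection{The lower bound}

As in \citet{PW}, we draw the means from a randomly perturbed prior. Ours has three parts. One supplies the winners, one carries the perturbation, and an atom at zero hides the perturbation among the losers. Throughout, $n$ is large.

\paragraph{Step 1: parameters.}
Put $C_*=2C_0+4$ and $m=2\lceil c_0\ell\rceil$. Here $c_0=c_0(\varepsilon)$ is small, and in particular $m\le\varepsilon\log n/C_*^2$. Let $K_0$ be a large constant. We distinguish two cases.
\begin{enumerate}
\item[(i)] If $K<K_0$ or $4\log(M/K)>m$, put $d=m$ and $\widetilde K=K/16$.
\item[(ii)] Otherwise put $d=\max\{1/m,\,4\log(M/K)\}$ and $\widetilde K=Ke^{-d/2}$.
\end{enumerate}
In both cases $1/m\le d\le m$. Also $m\asymp\ell$ and $d\lesssim D$, with constants depending on $\varepsilon$. It is therefore enough to prove
\begin{equation}\label{eq:goal}
K\,R(n,K,M)\gtrsim m^{3/2}d^{-1/2}\log n .
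\end{equation}

For $t$ between $\sqrt{\varepsilon\log n}$ and $\sqrt{3\log n}$, put $\gamma=t/C_*$, so that $m\le\gamma^2$. Use the coordinate $x=\gamma(y-t)$, and define on the whole line
\[
\lambda_0(x)=\frac{n\phi(y)}{\gamma},\qquad\lambda_1(x)=\lambda_0(x)\,e^{(C_*-1)(x-d)}=He^{-x-x^2/2\gamma^2},
\]
where $H=\lambda_1(0)\le n\phi(t)/\gamma$. As a function of $y$, $\lambda_1$ is a multiple of the $N(t-\gamma,1)$ density. For $r\ge0$, let
\[
\mathcal N(r)=\int_{|y|>t+r/\gamma}(\lambda_0+\lambda_1)\,dx .
\]
In both tails $|y|>t$, both functions decay at rate at least $1$ per unit of $x$. On $[d,d+1]$ the rate for $\lambda_1$ is at most $3$. Hence
\[
\mathcal N(0)\ge e^d\mathcal N(d),\qquad \mathcal N(d)\asymp\lambda_1(d)=\lambda_0(d)=\frac{n\phi(t)}{\gamma}\,e^{-C_*d-d^2/2\gamma^2}.
\]
At the lower end of the range of $t$, this gives $\mathcal N(d)\ge n^{1-3\varepsilon/4}>\widetilde K$. At the upper end $\mathcal N(d)\to0$, whereas $\widetilde K\gtrsim1$. By continuity we can fix $t$ so that $\mathcal N(d)=\widetilde K$. Then $\widetilde K$, $H$ and the values of $\lambda_1$ on $[0,2d]$ are all of the form $Ke^{O(m)}$, with absolute constants.

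\paragraph{Step 2: the priors.}
Let $\sigma>0$ be a small absolute constant, and put $\eta=8\sigma e^{C_0m}$. For $\theta\in[0,3\eta]^m$, define
\[
\lambda^\theta=\lambda_0+\lambda_1+\sqrt{\lambda_1}\sum_{j=1}^m\theta_je^{-jx/m},\qquad Z_\theta=\frac1n\int\lambda^\theta\,dx,\qquad f_\theta=\frac{\lambda^\theta}{nZ_\theta}.
\]
The function $\sqrt{\lambda_1}\,e^{-jx/m}$ is a multiple of the $N(u_j,2)$ density in $y$, where $u_j=t-\gamma(1+2j/m)\in(0,t)$. So $f_\theta$ is the density of $\gamma(Y_i-t)$ when $\mu_i$ has a prior $G_\theta$ that mixes atoms at $0$ and $t-\gamma$ with the laws $N(u_j,1)$.

For $x\ge0$, the third term of $\lambda^\theta$ is at most $\sigma\sqrt Ke^{Cm}e^{-x/2}$. Given any absolute $C'$, we can choose $c_0$ and $\sigma$ so small that $\sigma e^{C'm}\le\sqrt K$ for all $K\ge1$. We may thus assume that
\begin{equation}\label{eq:small}
3m\eta\le\sqrt H,\qquad \lambda^\theta\le3\lambda_1\ \text{ on }[d,2d],\qquad\int_{|y|>t}(\lambda^\theta-\lambda_0-\lambda_1)\,dx\le\frac{\widetilde K}{10m}.
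\end{equation}
Gaussian integration gives
\begin{equation}\label{eq:gauss}
\int\lambda_1\,dx\lesssim H\gamma e^{\gamma^2/2},\qquad\int\sqrt{\lambda_1}\,e^{-jx/m}\,dx\lesssim\sqrt H\gamma e^{9\gamma^2/4}.
\end{equation}
Since $H\gamma\le n\phi(t)$ and $C_*\ge6$, it follows that $0\le Z_\theta-1\lesssim e^{-t^2/4}\le n^{-\varepsilon/4}$.

\paragraph{Step 3: reduction to a Bayes problem.}
Draw $\theta$ uniformly from $[\eta,2\eta]^m$, and then draw the $\mu_i$ independently from $G_\theta$. Given $\theta$ and the whole sample, the mean of $\mu_i$ is $\psi_\theta(Y_i)$, where
\[
\psi_\theta(y)=y+\gamma\,(\lambda^\theta)'(x)/\lambda^\theta(x).
\]
Let $\delta$ have depth $M$. We may assume that its values lie in $[-B,B]$. For every $\mu$ and $\theta$, the oracle is at least as good as the symmetric rule $\psi_\theta$. Hence
\begin{equation}\label{eq:bayes}
K\,E\,\Reg_K(\delta,\mu)\ge E\sum_{k\le K}\big(\delta_k-\psi_\theta(Y_{i(k)})\big)^2 .
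\end{equation}
Since $b\ge4$, we have $(B-t)^2/2\ge2.5\log n$. The vectors $\mu\notin[-B,B]^n$ therefore contribute at most
\[
4K\sum_iE[\mu_i^2;\,|\mu_i|>B]=o(1)
\]
to the left side. It remains to bound the right side from below.

\paragraph{Step 4: a perturbation that cannot be detected.}
Fix $i$ and $x_0\in[d,2d]$, and put $y_0=t+x_0/\gamma$. In case (i), let $\mathcal Y$ be the other $n-1$ observations, and let $\mathcal O$ be the whole line. In case (ii), let $\mathcal Y$ be those observations with every value in $[-t,t]$ replaced by zero, and let $\mathcal O=\{x:|y|>t\}$.

Take $T$ from Lemma~\ref{lem:poly}, and put $v=\sigma(t_1,\dots,t_m)$. Then $\|v\|_1\le\eta/8$, so the laws of $\theta$ and $\theta+v$ are within $1/8$ in total variation. The shift changes $\lambda^\theta$ by $h=\sigma\sqrt{\lambda_1}\,T$, which vanishes at $x_0$. By \eqref{eq:small},
\begin{equation}\label{eq:separation}
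|\psi_{\theta+v}(y_0)-\psi_\theta(y_0)|=\frac{\gamma|h'(x_0)|}{\lambda^\theta(x_0)}\ge\Delta(x_0):=\frac{\gamma\sigma|T'(x_0)|}{3\sqrt{\lambda_1(x_0)}}.
\end{equation}

For $x\ge0$ we have $h^2/\lambda^\theta\le\sigma^2T^2$. For negative $x\in\mathcal O$ we have $|x|+d\ge m$. In case (i) this is because $d=m$, and in case (ii) because $|x|\ge2t\gamma$. For such $x$,
\[
\frac{h^2}{\lambda^\theta}\le\sigma^2T^2\frac{\lambda_1}{\lambda_0}\le\sigma^2\exp\{2C_0m+2|x|-(2C_0+3)(|x|+d)\}\le\sigma^2e^{-|x|}.
\]
Thus $\int_{\mathcal O}h^2/\lambda^\theta\lesssim\sigma^2$. By \eqref{eq:gauss} and $m\le\gamma^2$,
\[
n(Z_{\theta+v}-Z_\theta)^2\lesssim\sigma^2\gamma\,\phi(t)\,e^{(2C_0+9/2)\gamma^2}\lesssim\sigma^2 .
\]
Together these give $n\int_{\mathcal O}(f_{\theta+v}-f_\theta)^2/f_\theta\lesssim\sigma^2$. In case (ii) the censored value has probability at least $1/2$. By Cauchy--Schwarz, including it at most doubles this $\chi^2$ divergence. The $\chi^2$ divergence between the two laws of $\mathcal Y$ is therefore at most $e^{C\sigma^2}-1$. For small $\sigma$, they are within $1/8$ in total variation.

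For any function $g(\mathcal Y)$, let $S(\theta)=P_\theta\{|g-\psi_\theta(y_0)|<\Delta(x_0)/2\}$. By \eqref{eq:separation}, $S(\theta)+S(\theta+v)\le9/8$. Also $ES(\theta+v)\ge ES(\theta)-1/8$. Hence $ES(\theta)\le5/8$, that is,
\begin{equation}\label{eq:miss}
P\big\{|g(\mathcal Y)-\psi_\theta(y_0)|\ge\Delta(x_0)/2\big\}\ge3/8 .
\end{equation}

\paragraph{Step 5: selection.}
Let $\mathcal E$ be the event that fewer than $K$ of the other observations exceed $t+d/\gamma$ in absolute value. In case (ii), require also that more than $M$ of them exceed $t$ in absolute value. We claim that $P_\theta(\mathcal E)\ge3/4$ for every $\theta$.

By \eqref{eq:small}, the first count has mean at most $\widetilde K\{1+1/(10m)\}$. In case (i) this is at most $K/8$, and Markov's inequality proves the claim. In case (ii) it is at most $Ke^{-d/4}$, while the second count has mean at least
\[
(1-1/n)Z_\theta^{-1}e^d\widetilde K\ge Me^{d/8}.
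\]
Here we used $d\ge4\log(M/K)$ and $d\ge1/\log n$. Both counts are binomial and $d\ge1/m$. By Chebyshev's inequality, each requirement fails with probability $O(m^2/K)$. This is below $1/8$ once $K_0$ is large.

On $\mathcal E$, an observation $Y_i=y_0$ is among the $K$ winners. Its estimate then agrees with a function of $\mathcal Y$. In case (ii) this is because $y_0$ and $\mathcal Y$ determine the largest $M+1$ observations. By \eqref{eq:miss}, with probability at least $1/8$ the observation is selected and its estimate differs from $\psi_\theta(y_0)$ by at least $\Delta(x_0)/2$.

Given $\theta$, the variable $Y_i$ is independent of the others, and $f_\theta\ge\lambda_1/2n$ for every $\theta$. Sum over $i$ and integrate over $x_0$. The right side of \eqref{eq:bayes} is at least
\[
\int_d^{2d}\frac{\lambda_1(x_0)}2\cdot\frac18\cdot\frac{\Delta(x_0)^2}4\,dx_0\gtrsim\gamma^2\,d\,(m/d)^{3/2}.
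\]
Since $\gamma^2\ge\varepsilon\log n/C_*^2$, this proves \eqref{eq:goal} and the theorem. \qed

\section{Proofs of Corollary~\ref{cor:main} and Proposition~\ref{prop:other}}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
We have $D=1/\ell$ when $M=K$, and $D\asymp\ell$ when $M=n$. This gives (a). For $p=1,2$, the quantity $\ell^p\log n/K$ tends to zero exactly when $K/(\log n\,(\log\log n)^p)\to\infty$. This gives (b) and (c).

For (d), put $L_j=2^{-j}(1-\varepsilon)\log n$ and $K_j=\lfloor e^{L_j}\rfloor$. Stop at the first $J$ with $K_J=1$, and set $K_{J+1}=0$. At the ranks in $(K_{j+1},K_j]$, use the estimator that the theorem provides for $K_j$ and $M=n$. Every term of \eqref{eq:regret} is nonnegative. So for $K_{j+1}<K\le K_j$,
\[
K\,\Reg_K\lesssim\log n\sum_{l=j}^J\log(eK_l)\lesssim L_j\log n\lesssim\log n\,\log(eK).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:other}]
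(a) Put $\tau_k=\Phi^{-1}(1-qk/2n)$. The procedure selects a given set of size $k$ exactly when its members exceed $\tau_k$ in absolute value and the remaining absolute values, in decreasing order, lie below $\tau_{k+1},\dots,\tau_n$. So the conditional law of Section~\ref{sec:trunc} holds with $M=\hat K$ and $\tau=\tau_{\hat K}$, as \citet{RTT} observe. Since $\hat K$ is determined both by $\mathcal F$ and by the ordered sample, the argument of Appendix~\ref{app:upper} applies with $d=0$ and $m=\log(e\hat K)$.

(b) At $\mu=0$ the oracle makes no error. Let $\tau=|Y|_{(K+1)}$. The conditional likelihood estimate at $y>\tau$ solves $E_u[Y\mid|Y|>\tau]=y$ for $u$, and the left side increases in $u$. At $u=\tau/2$ it is at most $E_{\tau/2}[Y\mid Y>\tau]\le\tau+2/\tau$. By symmetry, every winner with $|Y_i|\ge\tau+2/\tau$ therefore has squared error at least $\tau^2/4$.

Given $\mathcal F$ with $\tau\ge1$, each winner has this property with probability $\bar\Phi(\tau+2/\tau)/\bar\Phi(\tau)\ge e^{-8}$. Finally, the number of observations with $|Y_i|>\sqrt{\varepsilon\log n}$ is binomial with mean $n^{1-\varepsilon/2-o(1)}$. Hence $\tau^2\ge\varepsilon\log n$ with probability tending to one.
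\end{proof}

\end{document}
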